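# Gradient algorithms with predetermined step-sizes and unknown condition number

Claude

*Autonomous unpublished manuscript*

**Abstract** We study gradient algorithms for quadratic minimization whose step-sizes are fixed in advance, when an upper bound $M$ on the spectrum is known but the lower bound $m>0$ is neither known nor estimated. We show that, in exact arithmetic, one explicit sequence of step-sizes reaches relative error $\varepsilon$ at some iteration $n\le C_*\sqrt\rho\,\log(4/\varepsilon)$, simultaneously for all $\rho=M/m$ and all $\varepsilon\in(0,1)$. Here $C_*=\pi/\log(1+\sqrt2)$. No deterministic sequence has a smaller constant as $\varepsilon\to0$ and then $\rho\to\infty$. For random sequences and the expected number of iterations, the best constant is $eC_*/4$. If the error bound must hold at every iteration, a decay $2\exp\{-cn\varphi(\rho)\}$, with $\varphi$ positive and nonincreasing, is attainable for some $c>0$ if and only if $\int^\infty\varphi(\rho)\rho^{-1/2}d\rho<\infty$. Finally, on smooth strongly convex functions, no first-order method with predetermined coefficients independent of $m$ has complexity $O(\sqrt\rho\log(1/\varepsilon))$, even with momentum, randomization and stopping at the best iterate. All lower bounds are worst-case over the dimension.

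**Keywords** Chebyshev polynomials · Logarithmic potential · Lower complexity bounds · Online bidding · Strong convexity

## 1 Introduction

Let $A$ be a symmetric matrix with spectrum in $[m,M]$, $m>0$, and let $x^*$ be the minimizer of

$$f(x)=\tfrac12(Ax,x)-(x,b).\tag{1}$$

A gradient algorithm computes

$$x_{k+1}=x_k-\gamma_kg_k,\qquad g_k=\nabla f(x_k),\tag{2}$$

so that

$$x_n-x^*=P_n(A)(x_0-x^*),\qquad P_n(\lambda)=\prod_{k<n}(1-\gamma_k\lambda).\tag{3}$$

When $m$ and $M$ are known, Chebyshev step-sizes [13] reduce the error by the factor $\varepsilon$ in about $\frac12\sqrt\rho\log(2/\varepsilon)$ iterations, where $\rho=M/m$. This matches the worst case of the conjugate gradient method. Pronzato and Zhigljavsky [11] showed that this rate can be approached by infinite sequences for which the $1/\gamma_k$ have an arcsine limiting distribution; see also [1, 5].

An upper bound $M$ is usually easy to obtain, whereas $m$ is not. The practical algorithms of [11, Sect. 4] and [14] therefore estimate the ends of the spectrum from inner products and feed the estimates back into the step-sizes. We determine what can be achieved without any such feedback.

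We normalize $M=1$. Let $\mathcal Q_\rho$ be the class of functions (1), in any dimension, with spectrum in $[1/\rho,1]$. Let $\mathcal F_\rho\supset\mathcal Q_\rho$ be the class of $(1/\rho)$-strongly convex functions with $1$-Lipschitz gradient. Besides (2), we consider *fixed-step methods*

$$x_n=x_0-\sum_{k<n}h_{nk}g_k,\tag{4}$$

which include momentum methods and scheduled restarts. On quadratics they also satisfy $x_n-x^*=P_n(A)(x_0-x^*)$, with $\deg P_n\le n$ and $P_n(0)=1$. Throughout, the real coefficients $\gamma_k$ and $h_{nk}$ do not depend on $f$, $x_0$, $\rho$ or the target accuracy. They may be random, in which case the problem is chosen before they are drawn.

Let $N_\varepsilon$ be the first $n$ with $\|x_n-x^*\|\le\varepsilon\|x_0-x^*\|$, and put

$$K(\rho)=\limsup_{\varepsilon\to0}\ \sup_{f\in\mathcal Q_\rho,\ x_0}\ \frac{\mathbb E\,N_\varepsilon}{\sqrt\rho\,\log(1/\varepsilon)}.\tag{5}$$

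Define $\bar K(\rho)$ in the same way with $\mathcal F_\rho$ in place of $\mathcal Q_\rho$. A method has the optimal order of complexity when the relevant function, $K$ or $\bar K$, is bounded.

With feedback, the optimal order is attainable without knowledge of $m$, on quadratics [11, 14] and on $\mathcal F_\rho$ [7]. Grid searches and predetermined schedules of restart periods achieve it up to logarithmic factors [4, 12]. In the other direction, Arjevani and Shamir [2] state that methods with predetermined coefficients that are not given $m$ cannot improve on the order $\rho\log(1/\varepsilon)$. That barrier disappears once a constant factor is allowed in the error bound; see Remark 4. We know of no earlier result that decides whether a logarithmic loss is necessary.

The answer depends on the class of functions and on the kind of guarantee. Write

$$a=2\log(1+\sqrt2),\qquad C_*=\frac{2\pi}{a}=3.564\ldots$$

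- On quadratics, an explicit gradient algorithm has $K(\rho)\le C_*$ for all $\rho$. Every deterministic gradient algorithm has $\liminf_{\rho\to\infty}K(\rho)\ge C_*$. For random step-sizes the optimal constant is $eC_*/4=2.422\ldots$
- If the error must be small at every iteration, rather than at some iteration, a logarithmic loss is unavoidable. An integral test characterizes the attainable rates.
- On $\mathcal F_\rho$, the function $\bar K$ is unbounded for every fixed-step method. Feedback is thus necessary for optimal acceleration when the strong convexity constant is unknown. Here we locate the loss only between $(\log\rho)^{1/2}$ and $(\log\rho)^{1+o(1)}$.

Section 2 constructs the universal sequence and Sect. 3 proves its optimality. The integral test is established in Sect. 4. Section 5 treats strongly convex functions.

## 2 A universal sequence of step-sizes

The function $z^{-1}\log|1-z^2|+\log|(1+z)/(1-z)|$ extends to a continuous primitive of $-z^{-2}\log|1-z^2|$ on $(0,\infty)$, and it vanishes at $0$ and $\infty$. Hence

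$$\int_0^{\sqrt2}-\log|1-z^2|\,\frac{dz}{z^2}=\int_{\sqrt2}^\infty\log(z^2-1)\,\frac{dz}{z^2}=a.\tag{6}$$

For an integer $q\ge1$, let the block $B_q$ consist of the step-sizes

$$\frac1{\sin^2\theta_i},\qquad\theta_i=\frac{(2i-1)\pi}{4q},\qquad i=q,q-1,\dots,1,$$

taken in this increasing order. Their reciprocals are the Chebyshev points of $[0,1]$. The polynomial (3) of the complete block is $T_q(1-2\lambda)$, where $T_q$ is the Chebyshev polynomial. A complete block therefore does no harm, although it need not reduce the error. The progress is made inside the block, at a moment that depends on $\rho$.

**Lemma 1** (i) *The polynomial of every initial segment of $B_q$ is bounded by $1$ in modulus on $[0,1]$.*

(ii) *For $\rho\ge1$, let $B_{q,\rho}$ be the initial segment formed by the steps with $\theta_i\ge(2\rho)^{-1/2}$. Its polynomial $P$ satisfies*

$$\max_{[1/\rho,1]}|P|\le4\exp\Big\{-\frac{4q}{C_*\sqrt\rho}\Big\}.$$

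*Proof* Fix $\lambda\in[0,1]$. The factors $|1-\gamma\lambda|$ are at most $1$ as long as $\gamma\lambda\le2$, and exceed $1$ afterwards. The partial products therefore first decrease from $1$ and then increase to $|T_q(1-2\lambda)|\le1$. This proves (i).

Put $\theta_*=(2\rho)^{-1/2}$ and $h(\theta)=\log\{1/(\rho\theta^2)-1\}$, so that $h>0$ on $(0,\theta_*)$ and $h(\theta_*)=0$. For $\lambda\ge1/\rho$, each omitted factor has modulus $\lambda/\sin^2\theta_i-1\ge e^{h(\theta_i)}$. Since the complete product is at most $1$ in modulus, we get $|P(\lambda)|\le e^{-H}$, where

$$H=\sum_{\theta_i<\theta_*}h(\theta_i)=\int_0^{\theta_*}\Big\lfloor\frac\theta\Delta+\frac12\Big\rfloor\,(-h'(\theta))\,d\theta,\qquad\Delta=\frac\pi{2q}.$$

By (6), $\int_0^{\theta_*}h=a/\sqrt\rho$. With $s(u)=\lfloor u+\frac12\rfloor-u$, this gives

$$H=\frac a{\Delta\sqrt\rho}+\int_0^{\theta_*}s(\theta/\Delta)\Big(\frac2\theta+\frac{2\rho\theta}{1-\rho\theta^2}\Big)d\theta .$$

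We have $\int_0^xs(u)\,du/u\ge-\frac12$ for all $x>0$. Indeed, $s(u)=-u$ on $(0,\frac12)$. On each interval $(i-\frac12,i+\frac12)$, $i\ge1$, the function $s$ is first positive and then symmetrically negative, while the weight $1/u$ decreases.

Also, $s\ge-\frac12$ and $\int_0^{\theta_*}2\rho\theta(1-\rho\theta^2)^{-1}d\theta=\log2$. Thus

$$H\ge \frac{4q}{C_*\sqrt\rho}-1-\frac12\log2,$$

and (ii) follows because $e\sqrt2<4$. □

**Theorem 1** *Let $\rho\ge1$, $f\in\mathcal Q_\rho$ and $\varepsilon\in(0,1)$, and let $x_0$ be arbitrary. Put $q_*=\frac14C_*\sqrt\rho\log(4/\varepsilon)$.*

(i) *The gradient algorithm that uses the blocks $B_1,B_2,B_4,B_8,\dots$ in succession satisfies*

$$N_\varepsilon\le4q_*=C_*\sqrt\rho\,\log(4/\varepsilon).$$

(ii) *Suppose the block lengths are $\lceil e^{j+V}\rceil$, $j=0,1,\dots$, with $V$ uniform on $[0,1)$. Then $\mathbb E N_\varepsilon\le eq_*+\log q_*+2$. In particular, $K(\rho)\le eC_*/4$.*

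*Proof* By Lemma 1, complete blocks do not increase the error, and the accuracy $\varepsilon$ is reached within any block of length $q\ge q_*$. Note that $q_*>1$.

In case (i) the first such block has $q<2q_*$, and it ends at iteration $2q-1$.

In case (ii) let $j$ be the first index with $e^{j+V}\ge q_*$. Then $e^{j+V}=q_*e^{V'}$ with $V'$ uniform on $[0,1)$, and $j\le\log q_*+1$. The blocks up to index $j$ have total length at most $q_*e^{V'}/(1-e^{-1})+j+1$. It remains to use $\mathbb Ee^{V'}=e-1$. □

*Example 1* The sequence in (i) begins

$$2;\quad1.172,\ 6.828;\quad1.040,\ 1.446,\ 3.240,\ 26.27;\quad\dots$$

At the ends of the blocks, the empirical distribution of the $1/\gamma_k$ tends to the arcsine law on $[0,1]$. Unlike the sequences of [11], the whole sequence has no limiting distribution.

*Remark 1* Since $g_n=P_n(A)g_0$, the observable stopping test $\|g_n\|\le\varepsilon\|g_0\|$ is met within the same bounds. By the spectral theorem, Theorem 1 also holds for self-adjoint operators in a Hilbert space. It is a statement about exact arithmetic: monotone orderings of Chebyshev step-sizes can amplify rounding errors severely [8].

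## 3 Optimality of the constants

### 3.1 The potential of a distribution of step-sizes

Write $\lambda=1/(1+v^2)$ and $\gamma=1+w^2$, with $v,w\ge0$. The interval $[1/\rho,1]$ becomes $0\le v\le\sqrt{\rho-1}$, and

$$\log|1-\gamma\lambda|=\ell(v,w):=\log\frac{|v^2-w^2|}{1+v^2}\le\log(1+w^2).\tag{7}$$

Let $\mathcal M$ be the set of finite nonnegative measures $\mu$ on $[0,\infty)$ with $\int\log(1+w^2)\,d\mu<\infty$. We denote the mass of $\mu$ by $|\mu|$ and put

$$U_\mu(v)=\int\ell(v,w)\,d\mu(w).$$

The upper bound in (7) justifies the interchanges of integrals below.

Any polynomial $P$ of degree at most $n$ with $P(0)=1$ can be written as $\prod_{k<n}(1-\gamma_k\lambda)$ with complex $\gamma_k$. Replacing $\gamma_k$ by $\max\{1,\operatorname{Re}\gamma_k\}=1+w_k^2$ does not increase the modulus of any factor on $[0,1]$. Hence

$$U_\mu(v)\le\log\Big|P\Big(\frac1{1+v^2}\Big)\Big|\qquad\text{for }\mu=\sum_{k<n}\delta_{w_k}.\tag{8}$$

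The next two lemmas are versions of classical facts about the logarithmic integral and the density of zeros of entire functions; see [6]. We give proofs in the form needed here.

**Lemma 2** *For $\mu\in\mathcal M$ and $X>0$,*

$$\int_0^X\frac{U_\mu(v)}{\sqrt{1-v^2/X^2}}\,dv\ge-\pi|\mu|.\tag{9}$$

*Consequently, let $P$ be a polynomial of degree at most $n$ with $P(0)=1$, and put $E(\rho)=\max_{[1/\rho,1]}|P|$. If $E(\rho_0)\le1$, then*

$$\int_1^{\rho_0}\log\frac1{E(\rho)}\,\frac{d\rho}{\sqrt{\rho-1}}\le2\pi n.\tag{10}$$

*Proof* The weight in (9) has mass $\pi X/2$. After normalization, it gives $v^2$ the arcsine law on $[0,X^2]$. By the formula for the potential of this law [11, (37)], the mean of $\log|v^2-w^2|$ is at least $\log(X^2/4)$. By the same formula, the mean of $\log(1+v^2)$ equals $\log(X^2/4)+2\operatorname{arsinh}(1/X)$. The mean of $\ell(\cdot,w)$ is therefore at least $-2/X$, which gives (9).

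For (10), take $\mu$ from (8) and $X=\sqrt{\rho_0-1}$. Then $U_\mu(v)\le\log E(1+v^2)\le0$ on $[0,X]$. Since the weight is at least $1$, (9) yields $\int_0^X\log\{1/E(1+v^2)\}\,dv\le\pi n$. Substitute $\rho=1+v^2$. □

Call $\mu\in\mathcal M$ *stable* if $U_\mu\le0$ almost everywhere on $[0,\infty)$. Stability determines the distribution of the long steps asymptotically, up to one scalar.

**Lemma 3** *If $\mu$ is stable, then $U_\mu$ is integrable on $[0,\infty)$, the function $w\mapsto w\,\mu((w,\infty))$ is bounded, and the limit*

$$\tau(\mu)=\lim_{w\to\infty}w\,\mu((w,\infty))$$

*exists and satisfies $\tau(\mu)\le2|\mu|/\pi$.*

*Proof* Apply the Poisson formula at the point $\mathrm iy$ to the functions $\log|z^2-w^2|$ and $2\log|z+\mathrm i|$ in the upper half-plane. Integration with respect to $\mu$ gives

$$y\int\log\Big(1+\frac{w^2}{y^2}\Big)d\mu(w)=2|\mu|\,y\log\Big(1+\frac1y\Big)+\frac2\pi\int_0^\infty U_\mu(v)\frac{y^2}{v^2+y^2}\,dv.\tag{11}$$

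The left-hand side is nonnegative, and the right-hand side is at most $2|\mu|$. Let $y\to\infty$. By monotone convergence, $U_\mu$ is integrable and both sides tend to a limit $\pi\tau\in[0,2|\mu|]$.

Put $G(w)=\mu((w,\infty))$. By (11), $yG(y)\log2\le2|\mu|$. The nonincreasing functions $G_X(z)=XG(Xz)$ are thus bounded by a fixed multiple of $1/z$. For each $y>0$,

$$\int_0^\infty G_X(z)\frac{2z\,dz}{z^2+y^2}=X\int\log\Big(1+\frac{w^2}{X^2y^2}\Big)d\mu(w)\longrightarrow\frac{\pi\tau}y\qquad(X\to\infty).$$

By dominated convergence, every pointwise subsequential limit of $G_X$ has the same Stieltjes transform, in the variable $z^2$, as $\tau/z$. Being monotone, it equals $\tau/z$. Helly's selection theorem now gives $G_X(1)\to\tau$. □

Let $\mathcal A(X,c)$ be the set of $\mu\in\mathcal M$ such that $U_\mu\le-c$ almost everywhere on $[0,X]$. This set is weakly closed among the finite measures on the compact space $[0,\infty]$. To see this, take a nondegenerate interval $I\subset[0,X]$. The function $\ell_I(w)=\int_I\ell(v,w)\,dv$ is continuous on $[0,\infty)$ and is asymptotic to $|I|\log(1+w^2)$ at infinity. With $\ell_I(\infty)=+\infty$, it is lower semicontinuous and bounded below. Membership of $\mathcal A(X,c)$ is equivalent to the family of closed conditions $\int\ell_I\,d\mu\le-c|I|$.

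The following lemma is the main step. It says that making progress for arbitrarily large condition numbers forces a jump of $\tau$.

**Lemma 4** *Let $t>0$, $X_i\to\infty$ and $\mu_i\in\mathcal A(X_i,t/X_i)$. Let $\mu$ and $\mu'$ be stable.*

(i) *If $\mu'\le\mu_i\le\mu$ for all $i$, then $a\{\tau(\mu)-\tau(\mu')\}\ge t$.*

(ii) *The sequence $\mu_i$ cannot be nonincreasing with limit $\mu$.*

*Proof* (i) Fix $\eta\in(0,1)$ and put

$$\Phi(z)=-\frac1\eta\int_{1-\eta}^1\log|1-z^2/u^2|\,du.$$

This function is continuous. Its positive part $\Phi^+$ is supported in $[0,\sqrt2]$ and is $O(z^2)$ at $0$. By (6),

$$\int_0^\infty\Phi^-(z)\frac{dz}{z^2}=\int_0^\infty\Phi^+(z)\frac{dz}{z^2}\le\frac a{1-\eta}.$$

We have $\ell(v,w)=\log|1-w^2/v^2|-\log(1+v^{-2})$. Averaging the inequality $U_{\mu_i}\le-t/X_i$ over $[(1-\eta)X_i,X_i]$ therefore gives

$$t\le X_i\int\Phi^+(w/X_i)\,d\mu(w)-X_i\int\Phi^-(w/X_i)\,d\mu'(w)+O(1/X_i).$$

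By Lemma 3, the measures $S\mapsto X_i\mu(X_iS)$ converge vaguely on $(0,\infty)$ to $\tau(\mu)z^{-2}dz$. Their tails are at most $c/z$ for a constant $c$, so the integral of $z^2$ over $[0,\delta]$ is at most $2c\delta$. The first term thus tends to $\tau(\mu)\int\Phi^+z^{-2}dz$. By vague convergence for $\mu'$, the subtracted term has lower limit at least $\tau(\mu')\int\Phi^-z^{-2}dz$. Hence $t\le a\{\tau(\mu)-\tau(\mu')\}/(1-\eta)$. Let $\eta\to0$.

(ii) Suppose that $\nu_i=\mu_i-\mu$ decreases to zero. Then $|\nu_i|\to0$ and, by dominated convergence, $\delta_i:=\int\log(1+w^2)\,d\nu_i\to0$. From $U_{\nu_i}=U_{\mu_i}-U_\mu$ and (7),

$$U_{\nu_i}+t/X_i\le\min\{|U_\mu|,\ \delta_i+t/X_i\}\quad\text{a.e. on }[0,X_i].$$

Average (9), written for $\nu_i$, over $X\in[X_i/2,X_i]$. The resulting weight on $[0,X_i]$ is

$$\frac2{X_i}\Big(\sqrt{X_i^2-v^2}-\sqrt{(X_i^2/4-v^2)_+}\Big).$$

It is at most $2$ and has mass $3\pi X_i/8$. Therefore

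$$\frac{3\pi t}8-\pi|\nu_i|\le2\int_0^\infty\min\{|U_\mu|,\ \delta_i+t/X_i\}\,dv .$$

The right-hand side tends to zero because $U_\mu$ is integrable. This contradicts $t>0$. □

### 3.2 Main result

Given an interval $I$ and an integer $d$, the *test problem* is (1) with $A$ the diagonal matrix of the $d$ Chebyshev points of $I$, and with initial error $u_0=d^{-1/2}(1,\dots,1)$. It satisfies

$$\max_I|P|\le\sqrt{2d}\,\|P(A)u_0\|\qquad\text{if }\deg P<d.\tag{12}$$

Indeed, let $c_k$ be the Chebyshev coefficients of $P$ on $I$. Then $\max_I|P|\le\sum|c_k|$, while discrete orthogonality gives $\|P(A)u_0\|^2=c_0^2+\frac12\sum_{k\ge1}c_k^2$.

**Theorem 2** *Every gradient algorithm (2) with a deterministic sequence of real step-sizes satisfies*

$$\liminf_{\rho\to\infty}K(\rho)\ge C_*.$$

*Every gradient algorithm (2) with a random sequence of real step-sizes satisfies $\liminf_{\rho\to\infty}K(\rho)\ge eC_*/4$. By Theorem 1, both bounds are attained.*

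*Proof* Suppose that $K(\rho_i)<C<\infty$ for some $1<\rho_i\to\infty$. Put $X_i=\sqrt{\rho_i-1}$ and $\Gamma=4C/C_*=2aC/\pi$. We must show that $\Gamma\ge4$ in the deterministic case and $\Gamma\ge e$ in general. Until the last step, $t$ ranges over the rationals in $[1,\infty)$.

*Passage to limiting measures.* For an integer $L$, consider the test problem of dimension $L^2$ for $[1/\rho_i,1]$. Let $N=N_\varepsilon$ with $\varepsilon=e^{-tL/X_i}/(2L)$. For fixed $i,t$ and large $L$,

$$\mathbb EN\le C\sqrt{\rho_i}\,\{tL/X_i+\log(2L)\}.$$

With $w_k$ as in (8), put $\mu^L_{i,t}=L^{-1}\sum_{k<N}\delta_{w_k}$ if $N<L^2$, and $\mu_{i,t}^L=0$ otherwise. The first case has probability tending to $1$. In that case (8) and (12) give $\mu^L_{i,t}\in\mathcal A(X_i,t/X_i)$.

For each $L$, the measures $\mu^L_{i,t}$ are totally ordered, since they come from initial segments of one sequence. This is where we use the form (2).

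For fixed $i,t$ the expected masses are bounded as $L\to\infty$, so the countable arrays $(\mu^L_{i,t})_{i,t}$ are tight. Let $(\mu_{i,t})$ be a subsequential limit in law; it is deterministic if the step-sizes are. Comparability of two measures is a closed condition. Hence, almost surely, the $\mu_{i,t}$ are totally ordered and $\mu_{i,t}\in\mathcal A(X_i,t/X_i)$. Moreover, $\mathbb E|\mu_{i,t}|\le Ct\sqrt{\rho_i}/X_i$. By Fatou's lemma,

$$Z(t):=\frac{2a}\pi\liminf_{i\to\infty}|\mu_{i,t}|\quad\text{satisfies}\quad\mathbb EZ(t)\le\Gamma t.\tag{13}$$

*Jumps of $\tau$.* Fix a realization with these properties and with all $Z(t)$ finite. For each $t$, choose a subsequence of indices $i$ along which $|\mu_{i,t}|$ converges monotonically to its lower limit. By total ordering, the measures themselves converge monotonically to a measure $\mu_t$. It belongs to $\mathcal A(X,0)$ for every $X$, so it is stable. By Lemma 4(ii), the convergence is from below. The $\mu_t$ are comparable with one another and with all the $\mu_{i,t'}$.

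Put $\sigma(t)=a\tau(\mu_t)$. By Lemma 3, $\sigma(t)\le Z(t)$. Lemma 4(i) with $\mu'=0$ gives $\sigma(t)\ge t$. If $\sigma(t')<\sigma(t)$, then $|\mu_{t'}|<|\mu_t|$, because $\tau$ is monotone. Hence $\mu_{t'}\le\mu_{i,t}\le\mu_t$ for all large $i$ in the chosen subsequence, and Lemma 4(i) gives

$$\sigma(t)-\sigma(t')\ge t.$$

The values of $\sigma$ can therefore be listed as $\sigma_1<\sigma_2<\cdots$. With $\sigma_0=0$, the equality $\sigma(t)=\sigma_j$ implies $\sigma_j-\sigma_{j-1}\ge t$. These increments are thus unbounded. Let $b_1<b_2<\cdots$ be their successive record values, and put $b_0=1$ and $S_r=b_1+\dots+b_r$. If $t>b_{r-1}$, the index $j$ with $\sigma(t)=\sigma_j$ is at least the index of the $r$-th record. Consequently

$$Z(t)\ge S_r\qquad\text{whenever }t>b_{r-1}.\tag{14}$$

*The bidding inequality.* Relations (13) and (14) are those of the online bidding problem, whose optimal ratios are known to be $4$ and $e$ [3]. We include the short arguments.

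In the deterministic case they give $S_{r+1}\le\Gamma b_r=\Gamma(S_r-S_{r-1})$ for $r\ge2$. Since $(S_r-S_{r-1})S_{r-1}\le S_r^2/4$, we obtain

$$\frac{S_{r+1}}{S_r}\le\frac\Gamma4\,\frac{S_r}{S_{r-1}}.$$

All these ratios exceed $1$, so $\Gamma\ge4$.

In the random case put $\tilde Z(t)=\inf\{Z(t'):t'\ge t,\ t'\text{ rational}\}$ for real $t\ge1$. Then $\tilde Z$ also satisfies (13) and (14). For $T>1$, the inequality $z\ge e\log z$ gives

$$\int_1^T\frac{\tilde Z(t)}{t^2}\,dt+\frac{\tilde Z(T)}T\ \ge\sum_{r:\,b_{r-1}<T}\frac{b_r}{b_{r-1}}\ \ge\ e\log T.$$

Taking expectations yields $\Gamma(1+\log T)\ge e\log T$. Let $T\to\infty$. □

*Remark 2* Theorem 2 is specific to gradient algorithms. With unlimited memory, (4) generates any sequence of real polynomials with $\deg P_n=n$ and $P_n(0)=1$. Take for $P_n$ the normalized Chebyshev polynomial of $[1/\rho_n,1]$, where $(\rho_n)$ visits each rational greater than $1$ along an arithmetic progression. This gives $K(\rho)\le\frac12$.

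## 4 Rates that hold at every iteration

The algorithm of Theorem 1 may lose, at the end of a block, the accuracy it gained inside the block. We now ask for bounds valid for all $n$. For a deterministic fixed-step method, put

$$E_n(\rho)=\max_{[1/\rho,1]}|P_n|,\qquad r(\rho)=\liminf_{n\to\infty}\frac1n\log\frac1{E_n(\rho)}.$$

Thus $e^{-2r(\rho)}$ is the worst-case analogue of the asymptotic rate $R$ of [11]. When $\rho$ is known, the best value of $r(\rho)$ is asymptotic to $2/\sqrt\rho$.

**Theorem 3** *Every deterministic fixed-step method with $r(\rho)>0$ for all $\rho$ satisfies*

$$\int_1^\infty\frac{r(\rho)}{\sqrt{\rho-1}}\,d\rho\le2\pi.\tag{15}$$

*Moreover, for a positive nonincreasing function $\varphi$ on $[1,\infty)$, the following are equivalent.*

(i) $\int_1^\infty\varphi(\rho)\rho^{-1/2}\,d\rho<\infty$.

(ii) *There are $c>0$ and a deterministic gradient algorithm such that*

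$$\|x_n-x^*\|\le2e^{-cn\varphi(\rho)}\|x_0-x^*\|\tag{16}$$

*for all $n$, $\rho$, $f\in\mathcal Q_\rho$ and $x_0$.*

(iii) *There are $c>0$ and a deterministic fixed-step method such that (16) holds for all $n$, $\rho$, $f\in\mathcal F_\rho$ and $x_0$.*

(iv) *There are $c>0$ and a deterministic fixed-step method with $r\ge c\varphi$.*

*Proof* For each $\rho_0$ we have $E_n(\rho_0)\le1$ for large $n$. Divide (10) by $n$, apply Fatou's lemma, and let $\rho_0\to\infty$. This proves (15), and hence (iv) implies (i). Each of (ii) and (iii) implies (iv).

Assume (i). For each $j\ge1$ we construct a *run of type $j$*, of at most $2^{j+2}$ iterations, with two properties. First, whatever $\rho$ is, no iterate is farther from $x^*$ than the starting point of the run. Second, the run reduces this distance by at least half if $\rho\le4^j$.

For (ii), take $B_{q,4^j}$ with $q=2^{j+1}$. Lemma 1 gives both properties, since $4e^{-8/C_*}<\frac12$.

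For (iii), use Nesterov's accelerated method [10] in the form

$$x_k=(1-\alpha_k)y_k+\alpha_kz_k,\qquad y_{k+1}=x_k-g_k,\qquad z_{k+1}=z_k-g_k/\alpha_k,$$

with $\alpha_k=2/(k+2)$ and $y_0=z_0=x_0$. Write $f^*=f(x^*)$. Convexity and the inequality $f(y_{k+1})\le f(x_k)-\|g_k\|^2/2$ give

$$f(y_{k+1})-f^*\le(1-\alpha_k)(f(y_k)-f^*)+\tfrac12\alpha_k^2\big(\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2\big).$$

Since $(1-\alpha_k)/\alpha_k^2\le\alpha_{k-1}^{-2}$, it follows that

$$\tfrac12(k+1)^2(f(y_k)-f^*)+\|z_k-x^*\|^2\le\|x_0-x^*\|^2,\qquad k\ge1.$$

The points $x_k$ and $y_k$ are convex combinations of $z_0,\dots,z_k$, which gives the first property. Strong convexity gives $\|y_k-x^*\|\le2\sqrt\rho\,\|x_0-x^*\|/(k+1)$. We therefore end the run at $y_k$ with $k=2^{j+2}$.

It remains to schedule the runs, each starting where the previous one ended. Put $p_j=\varphi(4^{j-1})$. By (i) and monotonicity, $S=\sum_j2^{j+2}p_j<\infty$. Give the $l$-th run of type $j$ the label $l/p_j$, and perform the runs in order of their labels. The runs with label at most $n/S$ have total length at most $n$. Hence at least $\lfloor np_j/S\rfloor$ runs of type $j$ are complete at iteration $n$. For $4^{j-1}\le\rho\le4^j$ we have $p_j\ge\varphi(\rho)$, so (16) holds with $c=(\log2)/S$. □

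*Example 2* For large $\rho$, the rate $\varphi(\rho)=1/\{\sqrt\rho\,\log\rho\,(\log\log\rho)^p\}$ is attainable exactly when $p>1$. In particular, neither $1/\sqrt\rho$ nor $1/(\sqrt\rho\log\rho)$ is attainable.

*Remark 3* The constant step-size $\gamma_k=1$ has $r(\rho)=-\log(1-1/\rho)$ and gives equality in (15). Other methods can only redistribute this integral among the condition numbers. Sharing time between restart periods, as in the proof of (iii), is an idea found in [4, 12]. Theorem 3 shows that nothing better is possible, up to the constant $c$.

*Remark 4* The factor $2$ in (16) matters. With the factor $1$, the case $n=1$ alone would force $\varphi(\rho)=O(1/\rho)$, because $P_1(1/\rho)=1-O(1/\rho)$. This is the order stated in [2]. Theorem 3 shows that it does not persist for bounds of the form (16).

## 5 The strongly convex case

On $\mathcal F_\rho$, deterministic predetermined step-sizes in (2) do not give full acceleration even when $\rho$ is known [9]. We therefore consider all fixed-step methods, which do give it when $\rho$ is known. On quadratics, the freedom to stop at a good iterate removes the loss found in Sect. 4. On $\mathcal F_\rho$ a loss remains.

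The reason is that a hard problem can be hidden near the minimizer of a quadratic, where only accurate iterates see it. A successful method must then produce many accurate iterates on the quadratic, and (10) limits the number of condition numbers for which one iterate can be accurate. The hidden problem is a modification of Nesterov's tridiagonal example [10, Sect. 2.1].

**Lemma 5** *There is an absolute constant $c_0>0$ with the following property. Let $\rho\ge16$, $n\ge1$ and $0<s\le1$. Let $(A,u_0)$ be the test problem of dimension $d=n+1$ for $[2/\rho,1/2]$. For a possibly random fixed-step method, put*

$$\nu=\#\{k<n:\ \|P_k(A)u_0\|\le2s\}.$$

*Then there are $f\in\mathcal F_\rho$ and $x_0$, with $\|x_0-x^*\|\le2$, such that with probability at least $3/4$*

$$\min_{k\le n}\|x_k-x^*\|\ge\frac{c_0s}{n\rho}\exp\Big\{-\frac{7(\nu+1)}{\sqrt\rho}\Big\}.$$

*Proof* Divide $[s,2s]$ into $4n$ equal intervals. The numbers $\|P_k(A)u_0\|$, $k<n$, meet the interiors of at most $n$ of them. There is therefore one such interior, $(s',s'+s/(4n))$, that is missed with probability at least $3/4$. Call this event $\Omega$.

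*The function.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $Y=s/n$ and $\eta=c_0Y/\rho$, with $c_0\le1$ chosen below. For $u,y\in\mathbb R^d$ define

$$\zeta(u,y)=\chi\Big(\frac{4(\|u\|-s')}Y\Big)\chi\Big(\frac{\|y\|}Y-1\Big),\qquad h(y)=\eta\sqrt{\eta^2+\|Dy-\eta e_1\|^2}.$$

Here $e_1$ is the first coordinate vector, $(Dy)_1=y_1/4$, and $(Dy)_i=(y_i-y_{i-1})/4$ for $i\ge2$. Let

$$f(u,y)=\tfrac12(Au,u)+\|y\|^2/\rho+\zeta(u,y)h(y),\qquad x_0=(u_0,0).$$

Since $\|D\|\le\frac12$, we have $0\preceq\nabla^2h\preceq\frac14I$ and $\|\nabla h\|\le\eta/2$. On the support of $\zeta$ we have $\|y\|\le2Y$, and hence $h\le4\eta Y$. Also, $\|\nabla\zeta\|=O(1/Y)$ and $\|\nabla^2\zeta\|=O(1/Y^2)$ with absolute constants. Thus

$$\|\nabla^2(\zeta h)-\zeta\nabla^2h\|=O(\eta/Y)=O(c_0/\rho).$$

Choose $c_0$ so that this is at most $1/\rho$. The remaining part of $\nabla^2f$ has spectrum in $[2/\rho,1/2]$. Hence $f\in\mathcal F_\rho$.

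*The minimizer.* Let $y^*$ minimize $\|y\|^2/\rho+h(y)$. Then $\|y^*\|\le\rho\eta/4<Y$, so $\zeta=1$ near $(0,y^*)$. Consequently $x^*=(0,y^*)$ and $\|x_0-x^*\|\le2$.

We have $\nabla h(y^*)=\vartheta D^{\top}(Dy^*-\eta e_1)$, where $\vartheta=\eta^2/h(y^*)\ge\eta^2/h(0)=1/\sqrt2$. With the conventions $y^*_0=4\eta$ and $y^*_{d+1}=y^*_d$, the optimality conditions read

$$y^*_{i-1}+y^*_{i+1}=\Big(2+\frac{32}{\rho\vartheta}\Big)y^*_i,\qquad1\le i\le d.$$

Define $\omega>0$ by $2\cosh\omega=2+32/(\rho\vartheta)$. Then $\omega^2\le32/(\rho\vartheta)$, so $\omega\le7/\sqrt\rho$, and

$$y_i^*=4\eta\,\frac{\cosh\{(d+\frac12-i)\omega\}}{\cosh\{(d+\frac12)\omega\}}\ge4\eta e^{-i\omega}.\tag{17}$$

*The iterates.* On $\Omega$, the derivative of $\zeta$ in $u$ vanishes at every point whose $u$-component is some $P_k(A)u_0$, $k<n$. By induction, the $u$-component of $x_k$ is exactly $P_k(A)u_0$ for all $k\le n$.

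If $\|u\|>2s$, then $\nabla_yf=2y/\rho$. In all cases $\nabla_yf$ is a linear combination of $y$, $D^\top Dy$ and $e_1$, and $D^\top D$ is tridiagonal. Only the $\nu$ counted iterations can therefore enlarge the support of the $y$-component, each by at most one coordinate. The coordinate $y_{\nu+1}$ vanishes at $x_0,\dots,x_n$, and (17) completes the proof. □

**Theorem 4** *Every fixed-step method, deterministic or random, satisfies*

$$\sum_{j\ge2}\frac1{\bar K(4^j)^2}\le2400\,\pi.$$

*In particular, $\limsup_{\rho\to\infty}\bar K(\rho)/\sqrt{\log\rho}=\infty$, and no such method has $\mathbb EN_\varepsilon=O(\sqrt\rho\log(1/\varepsilon))$ uniformly over $\rho$, $f\in\mathcal F_\rho$, $x_0$ and $\varepsilon\le\frac12$.*

*Proof* Put $\rho_j=4^j$. Take a finite set $J$ of indices $j\ge2$ with $\bar K(\rho_j)<\infty$, and numbers $0<\xi_j<1/\bar K(\rho_j)$. For large $n$ set

$$\varepsilon_j=\exp\Big\{-\frac{\xi_jn}{2\sqrt{\rho_j}}\Big\},\qquad s_j=\sqrt{\varepsilon_j}.$$

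By the definition of $\bar K$, we have $\mathbb EN_{\varepsilon_j}\le n/2$ throughout $\mathcal F_{\rho_j}$. So $N_{\varepsilon_j}\le n$ with probability at least $\frac12$.

Apply Lemma 5 with $\rho_j$ and $s_j$, and let $\nu_j$ be the corresponding count. With probability at least $\frac14$,

$$2\varepsilon_j\ge\frac{c_0\sqrt{\varepsilon_j}}{n\rho_j}\exp\Big\{-\frac{7(\nu_j+1)}{\sqrt{\rho_j}}\Big\}.$$

This inequality gives $\nu_j\ge\xi_jn/28-O(\log n)$, where the implied constant depends on $j$. Hence, for large $n$,

$$\mathbb E\nu_j\ge\xi_jn/120,\qquad j\in J.\tag{18}$$

Now fix a realization of the method and an index $k<n$. Let $J_k$ be the set of $j\in J$ for which $k$ is counted in $\nu_j$. Put $P(\lambda)=P_k(\lambda/2)$ and define $E$ as in Lemma 2. For $j\in J_k$ and large $n$, (12) gives

$$E(4^{j-1})=\max_{[2/\rho_j,1/2]}|P_k|\le2s_j\sqrt{2n+2}\le\exp\Big\{-\frac{\xi_jn}{5\sqrt{\rho_j}}\Big\}.$$

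If $J_k$ is not empty, apply (10) with $\rho_0=4^{\max J_k-1}$. The integrand is nonnegative and $E$ is nondecreasing. The intervals $[4^{j-2},4^{j-1}]$ have disjoint interiors, and the integral of $(\rho-1)^{-1/2}$ over the $j$-th one is at least $\sqrt{\rho_j}/2$. Each $j\in J_k$ therefore contributes at least $\xi_jn/10$, so that

$$\sum_{j\in J_k}\xi_j\le20\pi.$$

Summing over $k<n$ gives $\sum_{j\in J}\xi_j\nu_j\le20\pi n$. Taking expectations and using (18), we obtain $\sum_{j\in J}\xi_j^2\le2400\pi$. The set $J$ and the numbers $\xi_j$ were arbitrary, which proves the inequality. The remaining assertions follow from the divergence of $\sum1/j$. □

*Remark 5* By Theorem 3, some deterministic fixed-step method has $\bar K(\rho)=O(\log\rho\,(\log\log\rho)^2)$. Unlike Theorems 2 and 3, Theorem 4 is therefore not shown to be sharp. The exact exponent of $\log\rho$ for the best iterate on $\mathcal F_\rho$ lies between $\frac12$ and $1$, and we leave its value open.
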